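# Escaping Saddle Points with Byzantine Workers at Optimal, Dimension-Free Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search for approximate local minima of a non-convex function $f$ on $\mathbb R^d$ with $\rho$-Lipschitz Hessian. Gradients are supplied by $n$ workers, an $\alpha$-fraction of whom are Byzantine, and the honest gradients have dissimilarity $\zeta$. The best attainable gradient norm is known to be of order $\sqrt\alpha\zeta$. For the smallest Hessian eigenvalue, known polynomial-time guarantees lose a power of $d$, a gap that dates to Yin et al. (2019). We close this gap. Our polynomial-time algorithm finds a point with $\|\nabla f\|\lesssim\sqrt\alpha\zeta$ and $\lambda_{\min}(\nabla^2f)\ge-O\big((\rho\sqrt\alpha\zeta)^{1/2}\big)$, and both bounds are optimal up to absolute constants. We also prove that the standard reduction to inexact gradients must lose a factor of $d^{1/4}$, up to logarithms. The algorithm avoids this loss by attaching to each gradient estimate an error ellipsoid of bounded trace, and then probing $f$ in the directions where these ellipsoids are wide. A complex interpolation argument shows that $O(\log d)$ rounds of probing determine the Hessian in operator norm.

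## 1 Introduction

In Byzantine-robust learning, a server minimizes a loss using gradients reported by $n$ workers, of whom an unknown $\alpha$-fraction may collude and send anything (Blanchard et al., 2017; Alistarh et al., 2018). The objective $f$ is the average of the honest workers' losses, and their gradients deviate from $\nabla f$ by at most $\zeta$ in mean square. With exact local gradients, robust aggregation rules return an estimate $\hat g$ such that

$$\|\hat g-\nabla f(x)\|\lesssim\kappa:=\sqrt\alpha\,\zeta. \tag{1}$$

This is enough to find a point with gradient norm $O(\kappa)$, which is optimal (Karimireddy et al., 2022; Allouah et al., 2023).

When $f$ is non-convex, such a point may be a saddle. The usual target is therefore an *$(\varepsilon,\gamma)$-local minimum*, that is, a point $x$ with

$$\|\nabla f(x)\|\le\varepsilon\qquad\text{and}\qquad\nabla^2f(x)\succeq-\gamma I .$$

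If the Hessian is $\rho$-Lipschitz, the natural scale is $\gamma=\sqrt{\rho\varepsilon}$. Without an adversary, random perturbations reach this scale (Jin et al., 2017). However, a random perturbation puts only a $d^{-1/2}$ share of its length along the escape direction, so the signal it produces is easy to cancel. Yin et al. (2019) called this the *saddle point attack*. Using (1), they obtained $\gamma=\tilde O(\kappa^{2/5}d^{1/5})$, against a lower bound of $\Omega(\kappa^{1/2})$. The smoothing method of Jin et al. (2018) gives $\gamma=O(\kappa^{1/2}d^{1/4})$. For a function with 1-Lipschitz gradient, both upper bounds are vacuous once $\kappa\ge d^{-1/2}$. This leaves the question:

> *Can an efficient algorithm withstand the saddle point attack with no dimension-dependent loss in accuracy?*

We show that it can, and that no analysis based on (1) alone could establish this.

### 1.1 Our Results

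Let $\alpha\le0.49$, let $\Delta$ bound the initial optimality gap, and let $\sigma^2$ bound the variance of the stochastic gradients. For every $\varepsilon\ge C\sqrt\alpha\zeta$, where $C$ is an absolute constant, our algorithm finds an $(\varepsilon,\sqrt{\rho\varepsilon})$-local minimum in polynomial time (Theorem 7). With $J\asymp1+\Delta\sqrt\rho\,\varepsilon^{-3/2}$, it uses

$$\tilde O(J)\ \text{ rounds}\qquad\text{and}\qquad\tilde O\Big(Jd\Big(1+\Big(\alpha+\frac1n\Big)\frac{\sigma^2}{\varepsilon^2}\Big)\Big)\ \text{ stochastic gradients per worker.}$$

The accuracy threshold has no dependence on $d$, not even a logarithmic one, and no algorithm can improve it by more than a constant (Proposition 8). Only $f$ needs a Lipschitz Hessian. The workers' losses need not have second derivatives.

The table compares curvature guarantees, with smoothness constants set to one.

| Method | Attainable $\gamma$ |
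|---|---|
| Yin et al. (2019), using (1) | $\tilde O(\kappa^{2/5}d^{1/5})$ |
| Jin et al. (2018), using (1) | $O(\kappa^{1/2}d^{1/4})$ |
| Any polynomial-query method relying only on (1) (Proposition 9) | $\tilde\Omega(\kappa^{1/2}d^{1/4})$ |
| Theorem 7 and Proposition 8 | $\Theta(\kappa^{1/2})$ |

We work in a more general model, where the honest messages may also be displaced by an average distance $\beta$. Taking $n=1$ recovers the inexact gradient oracle of Yin et al. (2019). In this model, the best curvature guarantee attainable with polynomially many queries is

$$\gamma\asymp\sqrt{\rho\big(\sqrt\alpha\,\zeta+\sqrt d\,\beta\big)},$$

up to a logarithmic factor on the $\beta$ term only. This also closes their gap for the oracle.

The two terms differ because Byzantine workers can add messages but cannot erase honest ones. Any direction in which the aggregate may be wrong is therefore visible as disagreement among the messages. We turn this into a computable matrix $M$, of trace $O(\kappa^2)$, that dominates the outer product of the error. The adversary can hide a signal in some directions only by making $M$ large there. The server responds by placing more of its next queries along those directions. The main technical step, Lemma 5, shows that hiding a Hessian error of size $\gg\sqrt{\rho\kappa}$ for $\log d$ rounds would exceed the trace budget.

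### 1.2 Related Work

**Byzantine-robust optimization.** First-order guarantees under heterogeneity are given by Karimireddy et al. (2022), Allouah et al. (2023) and Shi et al. (2025). Gaucher et al. (2026) develop the reduction to inexact gradients systematically. Our point estimate is a form of centered clipping (Karimireddy et al., 2021), with a quantile-based radius as in Allouah et al. (2025). The matrix certificate is what we add to it.

**Saddle points under corruption.** The closest works are Yin et al. (2019) and Jin et al. (2018), discussed above. For identically distributed workers with almost surely bounded noise, Allen-Zhu et al. (2021) find approximate local minima in $\tilde O((\alpha^2+1/n)d/\varepsilon^4)$ iterations. In that case our leading term is $\tilde O((\alpha+1/n)d/\varepsilon^{3.5})$. This is better in $\varepsilon$ and needs only bounded variance, but has $\alpha$ in place of $\alpha^2$. Ghosh et al. (2021) and Li et al. (2023) give robust second-order methods, the latter with dimension-independent accuracy. Both use local Hessians and assume that these concentrate around the true one. We use gradients only and make no such assumption.

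**Techniques.** The combination of outliers with displacements of bounded mean is studied by Nietert et al. (2024). Lemma 1 adapts their splitting of such a displacement into a part with bounded second moment and a few extra outliers. It also follows them in separating second-moment error into a trace-bounded part and an operator-norm-bounded part. Gaussian smoothing is standard (Nesterov and Spokoiny, 2017), and adapting a sampling covariance is familiar from evolution strategies (Hansen and Ostermeier, 2001). The $d^{-1/2}$ noise tolerance that we circumvent appears in the noisy power method (Hardt and Price, 2014). Complex interpolation is an established tool for non-commuting matrix products (e.g., Sutter et al., 2017), although we have not seen Lemma 5 before.

### 1.3 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $a^{\otimes2}=aa^\top$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithms. Running times are in real arithmetic. We treat eigendecomposition, and minimization of a convex quadratic over a ball, as polynomial-time primitives.

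If $\nabla^2f$ is $\rho$-Lipschitz in operator norm, then for all $x,s$,

$$\|\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s\|\le\tfrac\rho2\|s\|^2, \tag{2}$$

$$f(x+s)\le f(x)+\langle\nabla f(x),s\rangle+\tfrac12s^\top\nabla^2f(x)s+\tfrac\rho6\|s\|^3. \tag{3}$$

**Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). If $X_1,\dots,X_m$ are i.i.d. positive semidefinite $D\times D$ matrices with $\mathbb EX_k=I$ and $\|X_k\|\le R$, then $\frac1m\sum_kX_k\succeq\frac12I$ with probability at least $1-De^{-m/(8R)}$.

**Hadamard's three-lines theorem.** Let $F$ be entire, with $|F|\le A$ on the strip $0\le\operatorname{Re}z\le s_0$ and $|F|\le1$ on the imaginary axis. Then $|F(s)|\le A^{s/s_0}$ for $s\in[0,s_0]$.

## 2 Robust Hessian Estimation

Our main task is to estimate $\nabla^2f(x)$ in operator norm from corrupted gradients. Deferred proofs are in Appendix A.

> **Setting A.** The server knows $\alpha\in(0,0.49]$, $\rho,\zeta>0$ and $\sigma,\beta\ge0$. A fixed, unknown set $\mathcal G\subseteq[n]$ of $h\ge(1-\alpha)n$ workers is honest. They hold differentiable losses $f_i$ on $\mathbb R^d$, whose average $f=\frac1h\sum_{i\in\mathcal G}f_i$ has $\rho$-Lipschitz Hessian, and
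> $$\frac1h\sum_{i\in\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2\quad\text{for all }x.$$
> On a *query* at $x$, honest worker $i$ computes the average $y_i$ of $B$ fresh, independent stochastic gradients. Each has a law depending only on $(i,x)$, mean $\nabla f_i(x)$, and mean squared error at most $\sigma^2$. The server receives any vectors $\tilde y_1,\dots,\tilde y_n$ such that
> $$\frac1h\sum_{i\in\mathcal G}\|\tilde y_i-y_i\|\le\beta .$$
> A *round* is a set of simultaneous queries. The adversary knows the losses, and all queries and samples up to and including the current round.

The standard Byzantine model is the case $\beta=0$. Since $\zeta$ is only an upper bound, requiring it to be positive loses nothing. We use three scales:

$$\nu^2=\zeta^2+\frac{\sigma^2}B+\frac{\beta^2}\alpha,\qquad \tau_0^2=\alpha\nu^2+\frac{\sigma^2}{nB},\qquad \tau^2=\tau_0^2+d\beta^2 .$$

Gradient errors will be of order $\tau_0$, and Hessian errors of order $\sqrt{\rho\tau}$.

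For a query at $x$, let $\mu=\frac1h\sum_{i\in\mathcal G}y_i$ and $V^2=\frac1h\sum_{i\in\mathcal G}\|y_i-\mu\|^2$. Given $x$, the adversary has no influence on these quantities, and

$$\mathbb E\mu=\nabla f(x),\qquad\mathbb E\|\mu-\nabla f(x)\|^2\le\frac{2\sigma^2}{nB},\qquad\mathbb EV^2\le\zeta^2+\frac{\sigma^2}{B}\le\nu^2. \tag{4}$$

### 2.1 Aggregation with Error Certificates

The following rule returns an estimate of $\mu$, together with a matrix describing where that estimate may be wrong.

**Algorithm 1: CertifiedClip**$(\tilde y_1,\dots,\tilde y_n)$

1. Let $y^\circ$ be a point among the $\tilde y_j$ that minimizes $\sum_i\|\tilde y_i-y^\circ\|$.
2. Let $R$ be the smallest number $R\ge\nu/\sqrt\alpha$ such that at most $3\alpha n$ of the distances $\|\tilde y_i-y^\circ\|$ exceed $R$.
3. Let $w_i$ be the projection of $\tilde y_i-y^\circ$ onto the centered ball of radius $R$, and let $S=\frac1n\sum_iw_i^{\otimes2}$.
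4. Return $\hat\mu=y^\circ+\frac1n\sum_iw_i$ and $M=\alpha S+\beta^2I$.

**Lemma 1 (Error certificate).** *There is an absolute constant $C_1\ge1$ such that, for every query and every choice of the adversary,*

- *(a)* $(\hat\mu-\mu)^{\otimes2}\preceq C_1(1+V^2/\nu^2)\,M$,
- *(b)* $\operatorname{tr}M\le C_1\alpha(\nu^2+V^2)+d\beta^2$,
- *(c)* $\|\hat\mu-\mu\|^2\le C_1\alpha(\nu^2+V^2)$.

The proof writes the error as a combination of the $w_i$ with small coefficients, plus a remainder of norm at most $\beta$. Part (c) is the usual guarantee (1). Taken alone, it would certify the error only by a multiple of $I$, whose trace is $d$ times the bound in (c).

**Corollary 2 (Gradient estimation).** *For $p\in(0,1/2]$, one round of $\lceil8\log(1/p)\rceil$ queries at $x$ yields $\hat g$ with $\|\hat g-\nabla f(x)\|\lesssim\tau_0$, with probability at least $1-p$.*

### 2.2 Adaptive Probing

Fix $x$ and set the probing radius to $r=\sqrt{\tau/\rho}$. For $P\succ0$ with $\operatorname{tr}P\le r^2$, define the smoothed Hessian

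$$H_P=\mathbb E_{u\sim\mathcal N(0,P)}\nabla^2f(x+u),\qquad\text{so that}\qquad\|H_P-\nabla^2f(x)\|\le\rho\,\mathbb E\|u\|\le\rho r. \tag{5}$$

A *probe* estimates $H_PP^{1/2}$ by least squares and certifies the result. The absolute constants $C_2,C_3\ge1$ below are fixed in Lemma 4.

**Algorithm 2: Probe**$(x,P,m)$

1. Draw $z_1,\dots,z_m\sim\mathcal N(0,I)$ independently, and query the $2m$ points $x\pm P^{1/2}z_k$ in one round.
2. Apply CertifiedClip to obtain $(\hat\mu_k^\pm,M_k^\pm)$, and set $\hat g_k=(\hat\mu_k^+-\hat\mu_k^-)/2$.
3. Return a minimizer $\hat A\in\mathbb R^{d\times d}$ of $\sum_k\|\hat g_k-\hat Az_k\|^2$, and
$$\Gamma=C_2\Big(\frac1m\sum_{k=1}^m\big[(\hat g_k-\hat Az_k)^{\otimes2}+M_k^++M_k^-\big]+\frac{\tau^2}dI\Big).$$

One probe does not suffice. With $P=r^2I/d$, a certificate concentrated on a single direction allows a Hessian error of order $\sqrt d\,\rho r$ in that direction. We therefore feed each certificate into the next sampling covariance.

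**Algorithm 3: RobustHessian**$(x,m)$

1. Set $T=\lceil24\log(2d)\rceil$ and $P_1=r^2I/d$.
2. For $t=1,\dots,T$, call Probe$(x,P_t,m)$ until it returns a pair $(\hat A_t,\Gamma_t)$ with $\operatorname{tr}\Gamma_t\le C_3\tau^2$. Then set
$$P_{t+1}=\frac{23}{24}P_t+\frac1{24}\cdot\frac{r^2}{C_3\tau^2}\Gamma_t .$$
3. Find symmetric matrices $\hat H,\hat H_1,\dots,\hat H_T$ such that, for every $t$,
$$\|\hat H_t-\hat H\|\le2\rho r\qquad\text{and}\qquad\big\|\Gamma_t^{-1/2}\big(\hat H_tP_t^{1/2}-\hat A_t\big)\big\|\le2. \tag{6}$$
4. Return $\hat H$.

**Theorem 3 (Hessian estimation).** *Under Setting A, let $p\in(0,1/2]$ and $m=\lceil Cd\log(2d/p)\rceil$ for a large enough absolute constant $C$. With probability at least $1-p$, RobustHessian uses $O(\log(2d/p))$ rounds and $\operatorname{poly}(n,d,\log(1/p))$ server time, and*

$$\|\hat H-\nabla^2f(x)\|\lesssim\sqrt{\rho\tau}.$$

**Proof.** We need two lemmas. The first says that a probe's certificate is valid with high probability and small with constant probability.

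**Lemma 4 (A single probe).** *There are absolute constants $C_2,C_3\ge1$ such that the following hold for every $P\succ0$ with $\operatorname{tr}P\le r^2$, conditionally on all earlier rounds.*

- *(a) With probability at least $1-2de^{-m/(C_2d)}$, we have $\|\Gamma^{-1/2}(\hat A-H_PP^{1/2})\|\le1$.*
- *(b) With probability at least $1/2$, we have $\operatorname{tr}\Gamma\le C_3\tau^2$.*

The second lemma combines the certificates across rounds.

**Lemma 5 (Trace growth).** *Let $T\ge\max\{1,24\log d\}$. Let $E_1,\dots,E_T$ and $Q_1,\dots,Q_{T+1}$ be real symmetric $d\times d$ matrices such that*

$$Q_1=I/d,\qquad Q_{t+1}\succeq\tfrac{23}{24}Q_t+\tfrac1{24}E_tQ_tE_t,\qquad\operatorname{tr}Q_{T+1}\le1 .$$

*Then $\big\|\frac1T\sum_tE_t\big\|\le\Lambda/2$, where $\Lambda=\max\{\sqrt{24},\max_t\|E_t\|\}$.*

We now prove the theorem. The update in Step 2 preserves $P_t\succ0$ and $\operatorname{tr}P_t\le r^2$. Let $N=\lceil4T+8\log(2/p)\rceil$. By Lemma 4(b) and Hoeffding's inequality, Step 2 finishes within $N$ probes except with probability $e^{-N/8}\le p/2$. By Lemma 4(a) and a union bound, the first $N$ probes all return valid certificates except with probability $2dNe^{-m/(C_2d)}\le p/2$. Assume that both events hold.

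*Feasibility and running time.* By (5) and Lemma 4(a), the choice $\hat H=\nabla^2f(x)$ and $\hat H_t=H_{P_t}$ satisfies (6) with both right-hand sides halved. Since $\Gamma_t\succeq\tau^2I/d$, it remains feasible when each matrix is moved by up to $\rho r/(2\sqrt d)$. The constraints also confine every matrix to within $O(\sqrt d\,\rho r)$ of $\sqrt d\,\hat A_1/r$. They are convex, so the ellipsoid method finds a feasible point in polynomial time.

*Accuracy.* Take any feasible point, and put $D=\hat H-\nabla^2f(x)$ and $D_t=\hat H_t-H_{P_t}$. These matrices are symmetric. By (5), (6) and Lemma 4(a),

$$\|D_t-D\|\le3\rho r\qquad\text{and}\qquad\|\Gamma_t^{-1/2}D_tP_t^{1/2}\|\le3 .$$

The second bound says that $D_tP_tD_t\preceq9\Gamma_t$. Let $\lambda=3\sqrt{C_3}\,\tau/r=3\sqrt{C_3}\,\rho r$. By the update rule, $E_t=D_t/\lambda$ and $Q_t=P_t/r^2$ satisfy the hypotheses of Lemma 5. Hence

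$$\|D\|-3\rho r\le\Big\|\frac1T\sum_tD_t\Big\|\le\max\Big\{\sqrt6\,\lambda,\ \frac{\|D\|+3\rho r}2\Big\}.$$

Either term of the maximum gives $\|D\|\lesssim\rho r=\sqrt{\rho\tau}$. ∎

**Remark 6 (Comparison to the power method).** If every $E_t$ equaled one matrix $E$, Lemma 5 would follow by tracking the top eigenvector of $E$. Here $E_t$ changes with the smoothing distribution, and the matrices need not commute. Treating these changes as perturbations lets them accumulate over the $\log d$ rounds. Our proof instead uses that $I+iyE_t$ is nearly unitary for small real $y$, because $E_t$ is symmetric. This is why the final accuracy carries no logarithm.

## 3 Robust Local Minimization

We insert the two estimators into a regularized trust-region method of the kind analyzed by Curtis et al. (2021).

**Algorithm 4: RobustDescent**$(x_0,\varepsilon,\gamma)$. Starting from $x=x_0$, repeat:

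1. Compute $\hat g$ and $\hat H$ at $x$, using Corollary 2 and Theorem 3.
2. If $\lambda_{\min}(\hat H)<-\gamma/2$, take a corresponding unit eigenvector $v$ with $\langle\hat g,v\rangle\le0$, and move to $x+\frac\gamma{2\rho}v$.
3. Otherwise, let $s$ minimize $\langle\hat g,s\rangle+\frac12s^\top(\hat H+\gamma I)s$ over $\|s\|\le\frac\varepsilon{3\gamma}$. If $\|s\|<\frac\varepsilon{3\gamma}$, return $x+s$. If not, move to $x+s$.

**Theorem 7 (Local minima).** *There is an absolute constant $C$ with the following property. Under Setting A, suppose that $f(x_0)-\inf f\le\Delta$ and*

$$\varepsilon\ge C(\sqrt\alpha\,\zeta+\beta),\qquad\gamma^2\ge\rho\max\{\varepsilon,\ C\sqrt d\,\beta\}.$$

*For $p\in(0,1/2]$, set*

$$B=1+\Big\lfloor C^2\Big(\alpha+\frac1n\Big)\frac{\sigma^2}{\varepsilon^2}\Big\rfloor,\qquad J=1+\Big\lfloor\frac{50\Delta\gamma}{\varepsilon^2}\Big\rfloor,\qquad\ell=\log\frac{2dJ}p,$$

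*and run each estimator with failure probability $p/(2J)$. Then, with probability at least $1-p$, RobustDescent returns an $(\varepsilon,\gamma)$-local minimum using $O(J\ell)$ rounds, $O(JdB\ell^2)$ stochastic gradients per worker, and $J\cdot\operatorname{poly}(n,d,\ell)$ server time.*

The guarantee stated in Section 1.1 is the case $\beta=0$ and $\gamma=\sqrt{\rho\varepsilon}$.

**Proof.** The hypotheses give $\tau_0^2\le2\varepsilon^2/C^2$ and $\tau^2\le3\gamma^4/(C\rho)^2$. For $C$ large enough, Corollary 2, Theorem 3 and a union bound show that, with probability at least $1-p$,

$$\|\hat g-\nabla f(x)\|\le\frac\varepsilon{100}\qquad\text{and}\qquad\|\hat H-\nabla^2f(x)\|\le\frac\gamma{10}$$

throughout the first $J$ iterations, within the stated resources. We show that each iteration either decreases $f$ by $\varepsilon^2/(50\gamma)$ or returns a valid point. This suffices, since $J$ such decreases would exceed $\Delta$. We use $\varepsilon\le\gamma^2/\rho$ repeatedly.

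In Step 2, we have $v^\top\nabla^2f(x)v\le-2\gamma/5$. By (3), the change in $f$ is at most

$$\Big(\frac1{200}-\frac1{20}+\frac1{48}\Big)\frac{\gamma^3}{\rho^2}\le-\frac{\gamma^3}{50\rho^2}\le-\frac{\varepsilon^2}{50\gamma}.$$

In Step 3, we have $\rho\|s\|\le\gamma/3$, and the minimum value of the quadratic is at most zero. So (3) gives

$$f(x+s)-f(x)\le\frac\varepsilon{100}\|s\|+\Big(-\frac12+\frac1{20}+\frac1{18}\Big)\gamma\|s\|^2\le\frac\varepsilon{100}\|s\|-\frac\gamma3\|s\|^2 .$$

When $\|s\|=\varepsilon/(3\gamma)$, this is at most $-\varepsilon^2/(50\gamma)$. Otherwise $s$ is an interior minimizer, so $\hat g+(\hat H+\gamma I)s=0$. By (2),

$$\|\nabla f(x+s)\|\le\frac\varepsilon{100}+\frac{11}{10}\gamma\|s\|+\frac\rho2\|s\|^2\le\varepsilon .$$

Moreover, $\lambda_{\min}(\nabla^2f(x+s))\ge-\gamma/2-\gamma/10-\gamma/3\ge-\gamma$. ∎

### 3.1 Optimality and the Cost of Inexact Gradients

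The following two results, proved in Appendix B, show that the accuracy conditions of Theorem 7 are necessary. The first holds for any number of queries. Its gradient bound is known (Karimireddy et al., 2022), and its curvature bound parallels that of Yin et al. (2019) for the oracle model.

**Proposition 8 (Byzantine lower bound).** *Let $\alpha n\ge1$ and $\sigma=\beta=0$. For every algorithm, there is an instance of Setting A, with $f$ bounded, on which the output $\hat x$ satisfies*

$$\lambda_{\min}(\nabla^2f(\hat x))<-\tfrac14\big(\rho\sqrt\alpha\,\zeta\big)^{1/2}$$

*with probability at least $1/3$. The same holds for the event $\|\nabla f(\hat x)\|>\frac15\sqrt\alpha\,\zeta$.*

**Proposition 9 (Inexact gradient lower bound).** *There is an absolute constant $c>0$ with the following property. Suppose that*

$$2\le N\le e^{cd}\qquad\text{and}\qquad0<\gamma^2\le c\rho\beta\sqrt{d/\log N}.$$

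*For every algorithm making at most $N$ queries, there is an instance of Setting A on which, with probability at least $9/10$, the output is not a $(\gamma^2/\rho,\gamma)$-local minimum. In this instance all workers are honest and identical, $\sigma=0$, and $f(0)-\inf f\lesssim\gamma^3/\rho^2$.*

A method whose guarantee relies only on (1) must work with every gradient oracle of error $\kappa$. Applying Proposition 9 with $\beta=\kappa$ gives the third row of the table in Section 1.1. Thus, finding local minima with Byzantine workers is strictly easier than finding them with inexact gradients of the same accuracy.

## 4 Concluding Remarks and Future Work

We have determined, up to absolute constants, how accurately local minima can be found with Byzantine workers under bounded gradient dissimilarity, and attained that accuracy in polynomial time. Several questions remain.

- Each probe makes $\tilde O(d)$ queries, so a worker sends $\tilde O(d^2)$ numbers per round. The less accurate method of Yin et al. (2019) needs no polynomial factor of $d$ in its query count. Is that factor necessary for optimal accuracy?
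- The parameter $\zeta^2$ bounds the trace of the covariance of the honest gradients. If only its operator norm is bounded, applying our theorem reintroduces a factor $d^{1/4}$. We do not know whether this can be avoided.
- We have not shown that our sample complexity is optimal. Tracking individual workers across rounds may improve its dependence on $\alpha$.

## Appendix A. Proofs for Section 2

### A.1 Proof of Lemma 1

Write $\delta_i=\tilde y_i-y_i$ for $i\in\mathcal G$, and $R_0=\nu/\sqrt\alpha$. Note that $\beta\le\sqrt\alpha\,\nu$ and $n\le2h$.

*The center.* Let $V_1=\frac1h\sum_{\mathcal G}\|\tilde y_i-\mu\|\le V+\beta$. Some honest $\tilde y_j$ lies within $V_1$ of $\mu$. Comparing $y^\circ$ with this point gives

$$\sum_{i=1}^n\big(\|\tilde y_i-y^\circ\|-\|\tilde y_i-\mu\|\big)\le nV_1 .$$

Each honest term is at least $\|y^\circ-\mu\|-2\|\tilde y_i-\mu\|$, and each other term is at least $-\|y^\circ-\mu\|$. Hence $(2h-n)\|y^\circ-\mu\|\le3nV_1$, so $\|y^\circ-\mu\|\le150(V+\beta)$. It follows that

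$$U^2:=\frac1h\sum_{\mathcal G}\|y_i-y^\circ\|^2=V^2+\|y^\circ-\mu\|^2\lesssim\nu^2+V^2 .$$

*Splitting the displacements.* Define

$$\mathcal G_0=\big\{i\in\mathcal G:\|\delta_i\|\le\max\{R_0,\|y_i-y^\circ\|\}\big\}.$$

By Markov's inequality, $|\mathcal G\setminus\mathcal G_0|\le h\beta/R_0\le\alpha h$. So at most $2\alpha n$ indices lie outside $\mathcal G_0$. For $i\in\mathcal G_0$ we have $\|\delta_i\|^2\le R_0\|\delta_i\|+\|y_i-y^\circ\|^2$, and therefore

$$W^2:=\frac1n\sum_{\mathcal G_0}\|\tilde y_i-y^\circ\|^2\le4U^2+2R_0\beta\lesssim\nu^2+V^2 .$$

For $i\in\mathcal G\setminus\mathcal G_0$ we have $\|y_i-y^\circ\|\le\|\delta_i\|$. Consequently,

$$\mu-y^\circ=\frac1h\sum_{\mathcal G_0}(\tilde y_i-y^\circ)+e_0,\qquad\text{where}\quad\|e_0\|\le\frac1h\sum_{\mathcal G}\|\delta_i\|\le\beta. \tag{7}$$

*Part (b).* If $R>R_0$, then more than $3\alpha n$ points are at distance at least $R$ from $y^\circ$, and more than $\alpha n$ of them lie in $\mathcal G_0$. So in all cases $\alpha R^2\le\max\{\nu^2,W^2\}$. Thus $\operatorname{tr}S\le W^2+2\alpha R^2\lesssim\nu^2+V^2$, which gives (b).

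*Part (c).* Write $\tilde y_i-y^\circ=\theta_iw_i$, where $\theta_i=\max\{1,\|\tilde y_i-y^\circ\|/R\}$. By (7),

$$\mu-\hat\mu=e_0+\frac1h\sum_{\mathcal G_0}(\theta_i-1)w_i+\Big(\frac1h-\frac1n\Big)\sum_{\mathcal G_0}w_i-\frac1n\sum_{i\notin\mathcal G_0}w_i. \tag{8}$$

The first sum has at most $3\alpha n$ nonzero terms, each of norm at most $\|\tilde y_i-y^\circ\|$. By Cauchy–Schwarz, it contributes at most $2\sqrt{3\alpha}\,W$. The last two terms contribute at most $3\alpha R$ together. This gives (c).

*Part (a).* Rewrite (8) as $\mu-\hat\mu=e_0+\frac1n\sum_ic_iw_i$. Outside $\mathcal G_0$ we have $c_i=-1$. On $\mathcal G_0$,

$$0\le c_i=\frac nh\theta_i-1\le\frac{2\|\tilde y_i-y^\circ\|}{R_0}+2\alpha .$$

So $\frac1n\sum_ic_i^2\le8W^2/R_0^2+8\alpha^2+2\alpha\lesssim\alpha(1+V^2/\nu^2)$. For any $a\in\mathbb R^d$, Cauchy–Schwarz gives

$$\langle a,\mu-\hat\mu\rangle^2\le2\beta^2\|a\|^2+2\Big(\frac1n\sum_ic_i^2\Big)a^\top Sa\lesssim\Big(1+\frac{V^2}{\nu^2}\Big)a^\top Ma .\qquad∎$$

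### A.2 Proof of Corollary 2

Let $\hat\mu_1,\dots,\hat\mu_m$ be the outputs of CertifiedClip on the $m=\lceil8\log(1/p)\rceil$ queries. By Lemma 1(c),

$$\|\hat\mu_k-\nabla f(x)\|\le\xi_k:=\sqrt{C_1\alpha(\nu^2+V_k^2)}+\|\mu_k-\nabla f(x)\|.$$

The $\xi_k$ are i.i.d., and $\mathbb E\xi_k\lesssim\tau_0$ by (4). Each is at most $a:=4\,\mathbb E\xi_1$ with probability at least $3/4$. By Hoeffding's inequality, a strict majority of the $\hat\mu_k$ lie within $a$ of $\nabla f(x)$, except with probability $e^{-m/8}\le p$.

Return the $\hat\mu_j$ that is the center of the smallest ball containing a strict majority of the points. This ball has radius at most $2a$ and contains a point within $a$ of $\nabla f(x)$. The error is therefore at most $3a$. ∎

### A.3 Proof of Lemma 4

Let $A=H_PP^{1/2}$. Let $\mu_k^\pm$ and $V_k^\pm$ be the honest mean and spread at $x\pm P^{1/2}z_k$, and put

$$g_k=\frac{\mu_k^+-\mu_k^-}2,\qquad e_k=g_k-Az_k .$$

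The tuples $(z_k,e_k,V_k^+,V_k^-)$ do not involve the corrupted messages and are i.i.d. Let $(z,e,V^+,V^-)$ be an independent copy, and write $u=P^{1/2}z$.

*Moments.* Gaussian integration by parts gives $\mathbb E[\nabla f(x\pm u)z^\top]=\pm A$. By (4), it follows that

$$\mathbb E[ez^\top]=0. \tag{9}$$

By (2), (4) and (5),

$$\mathbb E\big[\|e\|^2\,\big|\,z\big]\le\Big(\frac\rho2\|u\|^2+\rho r\|u\|\Big)^2+\frac{\sigma^2}{nB}.$$

We have $\mathbb E\|u\|^8\le105r^8$ and $\rho r^2=\tau$. So Cauchy–Schwarz yields $\mathbb E\|e\|^2\lesssim\tau^2$ and $\mathbb E[\|e\|^2\langle b,z\rangle^2]\lesssim\tau^2\|b\|^2$ for every $b\in\mathbb R^d$.

To handle heavy tails, define

$$\psi=\Big(\frac{\sqrt d}\tau e,\ z\Big)\in\mathbb R^{2d},\qquad\omega=1+\frac{\|\psi\|^2}d+\frac{(V^+)^2+(V^-)^2}{\nu^2},\qquad\phi=\frac\psi{\sqrt\omega},$$

and define $\omega_k$ and $\phi_k$ in the same way. Then $\|\phi\|^2\le d$. The bounds above, together with $\mathbb E[\|z\|^2\langle b,z\rangle^2]=(d+2)\|b\|^2$ and $\mathbb E[(V^\pm)^2\mid z]\le\nu^2$, give an absolute constant $K\ge1$ such that

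$$\mathbb E[\omega\langle b,z\rangle^2]\le K\|b\|^2\qquad\text{for all }b. \tag{10}$$

Set $C_2=24KC_1$.

*Part (a).* Let $\eta=1/(2K)$ and $\Sigma=\mathbb E\phi^{\otimes2}+\eta I$. The matrices $\Sigma^{-1/2}(\phi_k^{\otimes2}+\eta I)\Sigma^{-1/2}$ are i.i.d., with mean $I$ and norm at most $d/\eta+1\le3Kd$. By the matrix Chernoff bound, with probability at least $1-2de^{-m/(24Kd)}$,

$$\mathbb E\phi^{\otimes2}\preceq\frac2m\sum_k\phi_k^{\otimes2}+\eta I. \tag{11}$$

Assume (11), and let $a,b\in\mathbb R^d$ be arbitrary. By (9),

$$\|b\|^2=\mathbb E\big[(\langle b,z\rangle-\langle a,e\rangle)\langle b,z\rangle\big].$$

Apply Cauchy–Schwarz with (10), and then apply (11) to the vector $(-\tau a/\sqrt d,\,b)$. This gives

$$\|b\|^2\le K\,\mathbb E\frac{(\langle b,z\rangle-\langle a,e\rangle)^2}\omega\le\frac{2K}m\sum_k\frac{(\langle b,z_k\rangle-\langle a,e_k\rangle)^2}{\omega_k}+\frac{\tau^2\|a\|^2}{2d}+\frac{\|b\|^2}2 .$$

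The inequality holds for all $a,b$ simultaneously, so we may take $b=(\hat A-A)^\top a$. Then $\langle b,z_k\rangle-\langle a,e_k\rangle=\langle a,\hat Az_k-g_k\rangle$, and rearranging gives

$$\|(\hat A-A)^\top a\|^2\le\frac{4K}m\sum_k\frac{\langle a,\hat Az_k-g_k\rangle^2}{\omega_k}+\frac{\tau^2}d\|a\|^2 .$$

By Lemma 1(a),

$$\langle a,\hat Az_k-g_k\rangle^2\le2\langle a,\hat Az_k-\hat g_k\rangle^2+C_1\omega_k\,a^\top(M_k^++M_k^-)a .$$

Since $\omega_k\ge1$, we conclude that $\|(\hat A-A)^\top a\|^2\le a^\top\Gamma a$ for all $a$. This is (a).

*Part (b).* Because $\hat A$ is a least-squares solution,

$$\sum_k\|\hat g_k-\hat Az_k\|^2\le\sum_k\|\hat g_k-Az_k\|^2\le2\sum_k\big(\|\hat g_k-g_k\|^2+\|e_k\|^2\big).$$

Parts (b) and (c) of Lemma 1, with (4), now give $\mathbb E\operatorname{tr}\Gamma\lesssim\alpha\nu^2+d\beta^2+\tau^2\lesssim\tau^2$. Markov's inequality gives (b) for a suitable $C_3$. ∎

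### A.4 Proof of Lemma 5

By induction, every $Q_t$ is positive definite. For $z\in\mathbb C$, define

$$\Phi(z)=(I+zE_T)\cdots(I+zE_1).$$

We bound $\Phi$ once on the whole plane and once on the imaginary axis.

*The whole plane.* For $a\in\mathbb C^d$, the triangle and Cauchy–Schwarz inequalities give

$$\|Q_t^{1/2}(I+\bar zE_t)a\|^2\le\Big(\frac{24}{23}+24|z|^2\Big)\Big(\frac{23}{24}\|Q_t^{1/2}a\|^2+\frac1{24}\|Q_t^{1/2}E_ta\|^2\Big).$$

The first factor is at most $k(z):=\exp(\frac1{12}+\Lambda^2|z|^2)$, and the second is at most $a^*Q_{t+1}a$. Therefore

$$(I+zE_t)Q_t(I+zE_t)^*\preceq k(z)\,Q_{t+1}.$$

Iterating gives $\Phi(z)\Phi(z)^*/d\preceq k(z)^TQ_{T+1}\preceq k(z)^TI$. Since $d\le e^{T/24}$,

$$\|\Phi(z)\|\le\exp\Big(\frac T{16}+\frac{T\Lambda^2|z|^2}2\Big). \tag{12}$$

*The imaginary axis.* For real $y$, symmetry of $E_t$ gives $(I+iyE_t)^*(I+iyE_t)=I+y^2E_t^2$. Hence

$$\|\Phi(iy)\|\le\exp\Big(\frac{T\Lambda^2y^2}2\Big). \tag{13}$$

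*Interpolation.* Fix a unit vector $v\in\mathbb R^d$ and consider the entire function

$$F(z)=v^\top\Phi(z)v\cdot\exp\Big(\frac{T\Lambda^2z^2}2\Big).$$

By (13), $|F(iy)|\le1$. By (12), $|F(s+iy)|\le\exp(T/16+T\Lambda^2s^2)$, which is at most $e^{T/8}$ for $0\le s\le1/(4\Lambda)$. The three-lines theorem gives $|F(s)|\le e^{sT\Lambda/2}$ on this interval. Since $F$ is real on the real axis and $F(0)=1$, letting $s\downarrow0$ yields

$$v^\top\Big(\sum_tE_t\Big)v=F'(0)\le\frac{T\Lambda}2 .$$

The hypotheses are unchanged when every $E_t$ is replaced by $-E_t$, so the same bound holds for $-\sum_tE_t$. ∎

## Appendix B. Proofs for Section 3.1

### B.1 Proof of Proposition 8

Since $1\le\alpha n\le0.49n$, we have $n\ge3$. So $b=\min\{\lfloor\alpha n\rfloor,\lfloor n/3\rfloor\}$ is at least $\alpha n/3$. Set

$$q=\frac b{n-b},\qquad G=\zeta\sqrt{q/2}\ge\zeta\sqrt{\alpha/6},\qquad\omega=\sqrt{\rho/G}.$$

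For $j=1,2,3$, let $F_j(x)=(G/\omega)\cos(\omega x_1+2\pi j/3)$. Each $F_j$ has $\rho$-Lipschitz Hessian, and $F_1+F_2+F_3=0$.

Choose three disjoint groups of $b$ workers. Give group $j$ the loss $-F_j/q$, give all remaining workers the loss $0$, and let everyone report exact gradients. In instance $j$, declare group $j$ Byzantine. The honest average is then $F_j$, and the mean squared dissimilarity is at most $2q(G/q)^2=\zeta^2$.

The server receives the same messages in all three instances, so $\hat x$ has the same law in each. At every $x$, one of the three cosines is at least $1/2$. For that $j$,

$$\lambda_{\min}(\nabla^2F_j(x))\le-\tfrac12\sqrt{\rho G}<-\tfrac14(\rho\sqrt\alpha\,\zeta)^{1/2}.$$

Hence this event has probability at least $1/3$ in some instance. Likewise, one of the three sines has magnitude at least $1/2$, which gives $\|\nabla F_j(x)\|\ge G/2>\frac15\sqrt\alpha\,\zeta$. ∎

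The same functions show that the condition $\varepsilon\gtrsim\beta$ is needed in Theorem 7. Take $G=\beta$, give every worker the loss $F_j$, and displace every message to zero.

### B.2 Proof of Proposition 9

We hide a random direction, as Jin et al. (2018) do in their lower bound for function-value queries.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. For a unit vector $v$, let $\varphi_v(y)=\langle v,y\rangle^2\chi(\|y\|^2)$. This function is supported on $\|y\|\le2$, where the directional derivatives of $\langle v,y\rangle$ and $\|y\|^2$ are bounded independently of $d$. By the product and chain rules, there is an absolute constant $K\ge1$ such that $\nabla^2\varphi_v$ is $K$-Lipschitz and

$$\|\nabla\varphi_v(y)\|\le K\,\frac{|\langle v,y\rangle|}{\|y\|}\qquad\text{for }y\ne0 .$$

Set $r=2K\gamma/\rho$ and give every worker the loss

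$$f_v(x)=\gamma\|x\|^2-2\gamma r^2\varphi_v(x/r).$$

Its Hessian is $\rho$-Lipschitz, and $f_v(0)-\inf f_v\le8\gamma r^2\lesssim\gamma^3/\rho^2$.

Let $\theta=\sqrt{2\log(20(N+1))/d}$, and call $x$ *typical* if $|\langle v,x\rangle|\le\theta\|x\|$. If $c$ is small enough, every typical point satisfies

$$\|\nabla f_v(x)-2\gamma x\|\le2K\theta\gamma r\le\min\{\beta,\gamma r\}. \tag{14}$$

The adversary changes every message to $2\gamma x$ at typical points, which (14) permits, and does nothing elsewhere.

Draw $v$ uniformly from the unit sphere. Consider a reference run of the algorithm, with the same internal randomness, in which every query $x$ is answered by $2\gamma x$. Its queries and output are independent of $v$. By the spherical cap bound, each of these at most $N+1$ points is atypical with probability at most $2e^{-d\theta^2/2}=1/(10(N+1))$. So all of them are typical with probability at least $9/10$. On this event, induction on the rounds shows that the actual run equals the reference run, and its output $\hat x$ is typical.

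If $\|\hat x\|\le r$, then $v^\top\nabla^2f_v(\hat x)v=-2\gamma$. If $\|\hat x\|>r$, then (14) gives $\|\nabla f_v(\hat x)\|\ge\gamma r>\gamma^2/\rho$. In neither case is $\hat x$ a $(\gamma^2/\rho,\gamma)$-local minimum. By averaging, the algorithm fails with probability at least $9/10$ for some fixed $v$. ∎
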